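# A topologically optimal class of smooth merit functions for the symmetric cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we modify the Kanzow–Kleinmichel merit functions for the symmetric cone complementarity problem (SCCP) and prove that the modified class is optimal in the following sense. Consider an SCCP with continuous data, together with all its shifts by constant vectors. Suppose that each shifted problem has *some* unconstrained reformulation whose level sets are compact and acyclic mod 2, for instance a coercive $C^1$ reformulation without spurious stationary points. Then the new merit function gives compact acyclic level sets for all of them. Moreover, it has no spurious local minimizer if the data are real analytic, and no spurious stationary point if the data are affine, or are $C^1$ with $R_0$ linearizations. The new functions have Lipschitz continuous gradients, and for $C^1$ data we determine exactly when they are free of spurious stationary points under all shifts. The original class is not optimal on any nonpolyhedral symmetric cone. Each of its members, including the Fischer–Burmeister function, has a spurious stationary point for some affine problem, and a spurious strict local minimizer for some analytic problem, whose shifts are all uniquely solvable. The main proof applies Smith theory to an involution built from the Nesterov–Todd scaling.

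## 1. Introduction

Let $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and cone of squares $\mathcal K$. For continuous mappings $G,F:\mathbb V\to\mathbb V$ and a *shift* $\pi=(p,q)\in\mathbb V\times\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$G(\zeta)+p\in\mathcal K,\qquad F(\zeta)+q\in\mathcal K,\qquad \langle G(\zeta)+p,\,F(\zeta)+q\rangle=0. \tag{1}$$

We denote its solution set by $S(\pi)$. The nonlinear (NCP), second-order cone and semidefinite complementarity problems are special cases. As is customary in linear complementarity theory, we look for properties that hold for all shifts.

The merit function approach minimizes $\psi(G(\zeta)+p,F(\zeta)+q)$, where $\psi\ge0$ vanishes exactly at complementary pairs. Its success depends on the absence of *spurious* stationary points and local minimizers, that is, those which do not solve (1). Pan and Chen [17] carried the class of Kanzow and Kleinmichel [12] over to symmetric cones:

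$$\phi_\tau(x,y):=\big(x^2+y^2+(\tau-2)\,x\circ y\big)^{1/2}-(x+y),\qquad \psi_\tau:=\tfrac12\|\phi_\tau\|^2,\qquad \tau\in(0,4). \tag{2}$$

The value $\tau=2$ gives the Fischer–Burmeister (FB) function. They proved that $\psi_\tau$ has a Lipschitz continuous gradient, and asked under which conditions its stationary points are solutions.

For the NCP, the $P_0$-property suffices [7,12]. For symmetric cones, Pan, Chang and Chen [16] treated $\tau=2$ under column monotonicity or the Cartesian $P_0$-property; see [4,14,20] for related results. On a simple algebra, however, the Cartesian $P_0$-property is just monotonicity. Many nonmonotone problems are uniquely solvable [10,11], and some of them can be handled by continuation methods under the uniform nonsingularity condition of Chua, Lin and Yi [5,6]. Two questions therefore lie behind the one in [17]. For which problems does any good unconstrained reformulation exist? And does one merit function work for all of those problems?

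We answer these questions, for the family of all shifts of given data, with a small change in (2). Put $\theta:=\tau/4$. Squaring shows that $k=\phi_\tau(x,y)/(1-\theta)$ satisfies $k=((x-y)^2+\theta k^2)^{1/2}-(x+y)$. We replace $k^2$ by the multiple of $e$ with the same trace. Thus $h=h(x,y)$ is defined by

$$h=\Big((x-y)^2+\frac{\theta}{r}\|h\|^2e\Big)^{1/2}-(x+y), \tag{3}$$

and we set

$$\Phi_\tau:=(1-\theta)h,\qquad \Psi_\tau:=\tfrac12\|\Phi_\tau\|^2,\qquad g_\pi(\zeta):=\Psi_\tau\big(G(\zeta)+p,F(\zeta)+q\big). \tag{4}$$

For $r=1$ this is the function of [12]. In general, evaluating it takes one spectral decomposition of $x-y$ and the solution of one scalar equation for $\|h\|$.

In Section 3, we show that $\Psi_\tau$ is a merit function with a Lipschitz continuous gradient. For $C^1$ data, no $g_\pi$ has a spurious stationary point if and only if

$$F'(\zeta)+\mathcal Q(w)G'(\zeta)\ \text{ is nonsingular for all }\zeta\in\mathbb V,\ w\in\operatorname{int}(\mathcal K), \tag{5}$$

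where $\mathcal Q$ is the quadratic representation.

Sections 4 and 5 contain the main results. A coercive $C^1$ reformulation without spurious stationary points can exist only if the solution set is compact and acyclic. We prove that, when this necessary condition holds for all shifts, every $g_\pi$ has compact acyclic level sets. Furthermore, $g_\pi$ then has no spurious local minimizer for real analytic data, and no spurious stationary point for affine data or for $C^1$ data with $R_0$ linearizations. In particular, for affine data, if each shifted problem has a coercive $C^1$ reformulation without spurious stationary points, however it is tailored to that problem, then $g_\pi$ is one.

In Section 6, we show that the modification is needed. On every nonpolyhedral symmetric cone, each $\psi_\tau$ fails on a problem whose shifts are all uniquely solvable.

Earlier work derives the connectedness of solution sets [9] or the existence of central paths [13,22] from $P_0$-type or monotonicity assumptions. Our argument runs in the opposite direction, and assumes nothing except the topology of the solution sets. The square root in (3) is the usual Chen–Harker–Kanzow–Smale smoothing (see [19]), and tying a smoothing parameter to the residual is familiar from smoothing Newton methods [18]. The use of cone automorphisms in (5) is close in spirit to the ultra $P$-property of [10].

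Throughout, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, $n=\dim\mathbb V$, and $\mathbb A$ need not be simple. We write $\mathcal I$ for the identity, $M^*$ for the adjoint of $M$, and $(v\otimes v')d:=\langle v',d\rangle v$. The level sets of $f$ are the sets $\{f\le c\}$. We abbreviate $\Lambda(\zeta):=(G(\zeta),F(\zeta))$.

## 2. Preliminaries

We first collect some facts from [8]. Let $\mathcal L(x)y:=x\circ y$ and $\mathcal Q(x):=2\mathcal L(x)^2-\mathcal L(x^2)$. If $x=\sum_i\lambda_ic_i$ is a spectral decomposition, then $\mathcal L(x)$ and $\mathcal Q(x)$ act on the Peirce space $\mathbb V_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.

For $w\in\operatorname{int}(\mathcal K)$, the operator $\mathcal Q(w)$ is symmetric and positive definite, maps $\mathcal K$ onto itself, and satisfies

$$\big(\mathcal Q(w)x\big)^{-1}=\mathcal Q(w)^{-1}x^{-1}\qquad\forall x\in\operatorname{int}(\mathcal K). \tag{6}$$

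For $x,y\in\operatorname{int}(\mathcal K)$, the Nesterov–Todd scaling point [15]

$$w(x,y):=\mathcal Q(x^{-1/2})\big(\mathcal Q(x^{1/2})y\big)^{1/2}\in\operatorname{int}(\mathcal K) \tag{7}$$

depends continuously on $(x,y)$ and satisfies $\mathcal Q(w(x,y))x=y$.

For $\mu\ge0$, define

$$R(u,\mu):=(u^2+\mu^2e)^{1/2},\qquad \Gamma_\mu:=\{(x,y):x+y=R(x-y,\mu)\}.$$

Each $\Gamma_\mu$ is closed, and $(x,y)\mapsto x-y$ maps it homeomorphically onto $\mathbb V$. The set $\Gamma:=\Gamma_0$ consists of the complementary pairs. For $\mu>0$,

$$\Gamma_\mu=\{(x,\tfrac14\mu^2x^{-1}):x\in\operatorname{int}(\mathcal K)\}.$$

Since $\|e\|^2=r$, comparing eigenvalues gives

$$\|R(u,\mu)-R(u,\mu')\|\le\sqrt r\,|\mu-\mu'|. \tag{8}$$

For $\mu>0$, the mapping $R$ is real analytic, with $\partial_\mu R=\mu R^{-1}$ and

$$D:=\partial_uR=\mathcal L(R)^{-1}\mathcal L(u). \tag{9}$$

If $\lambda_i$ and $R_i$ are the eigenvalues of $u$ and $R$, then $D$ acts on $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/(R_i+R_j)\in(-1,1)$. Hence $D$ is symmetric and $R(\cdot,\mu)$ is nonexpansive. By continuity, so is $R(\cdot,0)$.

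The natural residual $\phi_{\rm NR}(x,y):=\frac12(x+y-R(x-y,0))$ is Lipschitz continuous and positively homogeneous. It vanishes exactly on $\Gamma$, is bounded on each $\Gamma_\mu$, and satisfies

$$\phi_{\rm NR}(x+s,y+s)=\phi_{\rm NR}(x,y)+s. \tag{10}$$

We use Čech cohomology with coefficients in $\mathbb Z_2$, and write $H_c^*$ for cohomology with compact supports. A compact set is *acyclic* if it has the cohomology of a point. Acyclic sets are nonempty and connected, and contractible compact sets are acyclic. A continuous map is *proper* if preimages of compact sets are compact. The following results are classical.

**Theorem 2.1.** *All spaces below are locally compact subsets of Euclidean spaces.*

(a) *(Continuity [3].) The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.*

(b) *(Vietoris–Begle [3, §II.11].) A proper surjection $X\to Y$ with acyclic fibers induces an isomorphism $H_c^*(Y)\cong H_c^*(X)$.*

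(c) *(Smith [2, §III.7].) If a compact space has the cohomology of a sphere, then the fixed set of any continuous involution on it is empty or has the cohomology of a sphere.*

(d) *(Borel–Haefliger [1].) A compact real analytic set of dimension $k$ has nonzero mod 2 homology in degree $k$. In particular, if it is acyclic, then it is a single point.*

The next lemma is of a type that goes back to Väisälä [21]. We include its short proof.

**Lemma 2.1.** *A continuous map $N:\mathbb V\to\mathbb V$ whose fibers are all compact and acyclic is proper.*

**Proof.** Fix $y\in\mathbb V$. Let $B$ be a closed ball containing $N^{-1}(y)$ in its interior, and let $U$ be an open ball about $y$ that misses $N(\partial B)$. Then $X:=B\cap N^{-1}(U)$ is nonempty and open in $\mathbb V$, and $N:X\to U$ is proper. Its image $Y$ is therefore closed in $U$.

A fiber over a point of $Y$ is connected, meets $B$ and misses $\partial B$, so it lies in $X$. Theorem 2.1(b) gives $H^n_c(Y)\cong H^n_c(X)\ne0$. If $Y\neq U$, then the first map in the exact sequence

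$$H_c^n(U\setminus Y)\to H_c^n(U)\to H_c^n(Y)\to0$$

is onto, which is a contradiction. Thus $Y=U$ and $N^{-1}(U)\subset B$. Every point has a neighborhood with bounded preimage, so $N$ is proper. □

**Definition 2.1.** A *reformulation* of (1) is any continuous function $f:\mathbb V\to[0,\infty)$ with compact level sets and zero set $S(\pi)$. It is *acyclic* if $\{f\le c\}$ is acyclic for every $c>0$.

No formula for $f$ is prescribed, and $f$ may depend on $G$, $F$ and $\pi$ in any way. A convex reformulation of a solvable problem is acyclic. So is every reformulation of the kind sought in the merit function approach.

**Lemma 2.2.** *A $C^1$ reformulation without spurious stationary points is acyclic.*

**Proof.** The minimum of $f$ is attained at a stationary point, so $S(\pi)\neq\emptyset$. A partition of unity gives a smooth vector field $\xi$ on $\mathbb V\setminus S(\pi)$ with $\langle\nabla f,\xi\rangle<-1$.

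Fix $c>0$. A trajectory of $\xi$ starting in $\{f>c\}$ stays in a compact subset of $\mathbb V\setminus S(\pi)$ until it reaches $\{f=c\}$. It does so in a finite time that depends continuously on the starting point. Hence $\{f\le c\}$ is a retract of $\mathbb V$, and is contractible. □

## 3. Differentiability and stationary points of $\Psi_\tau$

In this section, we establish the analytic properties of $\Psi_\tau$. Put $\nu:=\sqrt{\theta/r}$, so that (3) reads

$$h=R(x-y,\nu\|h\|)-(x+y).$$

**Lemma 3.1.** *Equation (3) has a unique solution $h(x,y)$. The mapping $h$ is positively homogeneous and globally Lipschitz continuous, and*

$$h(x,y)=k\iff\big(x+\tfrac12k,\ y+\tfrac12k\big)\in\Gamma_{\nu\|k\|}. \tag{11}$$

*Furthermore,*

$$(2-\sqrt\tau)\,\|\phi_{\rm NR}(x,y)\|\le\|\Phi_\tau(x,y)\|\le(2+\sqrt\tau)\,\|\phi_{\rm NR}(x,y)\|. \tag{12}$$

*In particular, $\Psi_\tau$ vanishes exactly on $\Gamma$.*

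**Proof.** By (8), the right-hand side of (3) is a contraction in $h$ with constant $\sqrt\theta<1$. It is also Lipschitz continuous in $(x,y)$, uniformly in $h$. This gives existence, uniqueness and Lipschitz continuity. Homogeneity and (11) follow from uniqueness. By (8) again,

$$\|h+2\phi_{\rm NR}(x,y)\|=\|R(x-y,\nu\|h\|)-R(x-y,0)\|\le\sqrt\theta\,\|h\|,$$

which yields (12). □

The next result identifies the range of the gradient. It implies in particular that $\langle\nabla_x\Psi_\tau,\nabla_y\Psi_\tau\rangle>0$ outside $\Gamma$, which is the strict form, for $\Psi_\tau$, of the inequality singled out in [17, (63)].

**Proposition 3.1.** *The function $\Psi_\tau$ is differentiable everywhere and real analytic outside $\Gamma$. Its gradient vanishes on $\Gamma$, and*

$$\{\nabla\Psi_\tau(x,y):(x,y)\notin\Gamma\}=\{(\mathcal Q(w)b,\ b):\ w\in\operatorname{int}(\mathcal K),\ b\ne0\}. \tag{13}$$

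**Proof.** By Lemma 3.1, $\Psi_\tau$ is bounded by a multiple of the squared distance to $\Gamma$. Hence it is differentiable on $\Gamma$ with zero gradient.

Let $(x,y)\notin\Gamma$. Write $u=x-y$, $\mu=\nu\|h\|>0$ and $R=R(u,\mu)$, and let $D$ be as in (9). Differentiating (3) gives

$$(\mathcal I-\nu^2R^{-1}\otimes h)\,dh=-(\mathcal I-D)\,dx-(\mathcal I+D)\,dy. \tag{14}$$

Every eigenvalue of $R$ is at least $\mu$, so $\nu^2\|R^{-1}\|\,\|h\|\le\sqrt\theta<1$. The operator on the left of (14) is therefore invertible, and the implicit function theorem shows that $h$ is analytic near $(x,y)$.

Put $\rho:=1-\nu^2\langle R^{-1},h\rangle\ge1-\sqrt\theta$. Taking the inner product of (14) with $h$, we obtain

$$\nabla_x\Psi_\tau=-\frac{(1-\theta)^2}{\rho}(\mathcal I-D)h,\qquad \nabla_y\Psi_\tau=-\frac{(1-\theta)^2}{\rho}(\mathcal I+D)h. \tag{15}$$

Let $w:=(R-u)/\mu\in\operatorname{int}(\mathcal K)$, so that $w^{-1}=(R+u)/\mu$. On $\mathbb V_{ij}$, the operator $(\mathcal I-D)(\mathcal I+D)^{-1}$ acts as

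$$\frac{w_i+w_j}{w_i^{-1}+w_j^{-1}}=w_iw_j.$$

Hence it equals $\mathcal Q(w)$. This proves the inclusion "$\subset$" in (13).

Conversely, let $w\in\operatorname{int}(\mathcal K)$ and $b\ne0$ be given. Define

$$D:=\mathcal L(w^{-1}+w)^{-1}\mathcal L(w^{-1}-w),\qquad k:=-(\mathcal I+D)^{-1}b,\qquad \mu:=\nu\|k\|.$$

Choose $(x,y)$ with $x-y=\frac\mu2(w^{-1}-w)$ and $x+y=\frac\mu2(w^{-1}+w)-k$. Then $R(x-y,\mu)=\frac\mu2(w^{-1}+w)$, so $h(x,y)=k$. By (15), $\nabla\Psi_\tau(x,y)$ is a positive multiple of $(\mathcal Q(w)b,b)$. Rescaling $(x,y)$ completes the proof. □

**Proposition 3.2.** *The gradient $\nabla\Psi_\tau$ is globally Lipschitz continuous, with a constant depending on $\tau$ and $\mathbb A$.*

**Proof.** Outside $\Gamma$, the quantities $h$, $u$ and $R$ have bounded derivatives with respect to $(x,y)$, because they are globally Lipschitz continuous. We have

$$dD=\mathcal L(R)^{-1}\big(\mathcal L(du)-\mathcal L(dR)D\big),\qquad d(R^{-1})=-\mathcal Q(R)^{-1}dR.$$

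Since the eigenvalues of $R$ are at least $\mu=\nu\|h\|$, the derivatives of $D$ and $\rho$ are $O(1/\|h\|)$. In the derivative of (15) they are multiplied by $h$. Hence the Hessian of $\Psi_\tau$ is bounded outside $\Gamma$, and this gives the Lipschitz estimate along any segment that misses $\Gamma$.

If a segment contains a point of $\Gamma$, then (15) and Lemma 3.1 bound the gradient at each endpoint by a constant times its distance from that point. The estimate follows in this case as well. □

We can now give the exact condition on stationary points.

**Theorem 3.1.** *Let $G$ and $F$ be $C^1$, and let $\zeta\in\mathbb V$. Then $\zeta$ is a spurious stationary point of $g_\pi$ for some shift $\pi$ if and only if $F'(\zeta)+\mathcal Q(w)G'(\zeta)$ is singular for some $w\in\operatorname{int}(\mathcal K)$. Consequently, (5) is necessary and sufficient for all the functions $g_\pi$ to be free of spurious stationary points.*

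**Proof.** As $\pi$ varies, $\Lambda(\zeta)+\pi$ runs through all of $\mathbb V\times\mathbb V$. By (13) and the chain rule, the values of $\nabla g_\pi(\zeta)$ with $\zeta\notin S(\pi)$ are exactly the vectors

$$\big(F'(\zeta)+\mathcal Q(w)G'(\zeta)\big)^*b,\qquad w\in\operatorname{int}(\mathcal K),\ b\neq0.$$

The assertion follows. □

Let $G$ be the identity. On the nonnegative orthant, the operators $\mathcal Q(w)$ are the positive diagonal matrices, so (5) says that $F'(\zeta)$ is a $P_0$-matrix. On any symmetric cone, monotonicity and the Cartesian $P_0$-property both imply (5), because $\mathcal Q(w)$ is positive definite and block diagonal.

## 4. Acyclic solution sets

In this section, we study the following condition, in which $G$ and $F$ are only assumed to be continuous.

**Condition 4.1.** For every shift $\pi$, the solution set $S(\pi)$ is compact and acyclic.

It holds, for example, if every shifted problem has a unique solution, or a nonempty compact convex solution set. For $\mu\ge0$, let

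$$S_\mu(\pi):=\{\zeta:\Lambda(\zeta)+\pi\in\Gamma_\mu\},$$

so that $S_0(\pi)=S(\pi)$.

**Lemma 4.1.** *Under Condition 4.1, the following results hold.*

(a) *For each $\pi$, the map $N_\pi(\zeta):=\phi_{\rm NR}(\Lambda(\zeta)+\pi)$ is proper, and $\{\|N_\pi\|\le c\}$ is compact and acyclic for all $c\ge0$.*

(b) *For fixed $\mu\ge0$, the sets $S_\mu(\pi)$ are compact, and they are uniformly bounded when $\pi$ ranges over a bounded set.*

**Proof.** By (10), $N_\pi^{-1}(s)=S(\pi-(s,s))$. Part (a) now follows from Lemma 2.1 and Theorem 2.1(b). Since $\phi_{\rm NR}$ is Lipschitz continuous and bounded on $\Gamma_\mu$, the map $N_0$ is bounded on the union of the sets in (b). That union is bounded because $N_0$ is proper. □

The next proposition is the key step. We consider all ways of splitting $\Lambda(\zeta)+\pi$ into a point of $\Gamma$ and a point of $\Gamma_\mu$. The Nesterov–Todd scaling pairs off these splittings, except for those in which the first summand is zero.

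**Proposition 4.1.** *Under Condition 4.1, the set $S_\mu(\pi)$ is compact and acyclic for every $\mu>0$ and every $\pi$. If $G$ and $F$ are real analytic, then it is a single point.*

**Proof.** Consider the closed set

$$Z:=\{(\zeta,\gamma,\delta)\in\mathbb V\times\Gamma\times\Gamma_\mu:\ \Lambda(\zeta)+\pi=\gamma+\delta\}.$$

We proceed in three steps.

*Step 1: the cohomology of $Z$.* The fiber of the projection $Z\to\Gamma_\mu$ over $\delta$ is homeomorphic to $S(\pi-\delta)$, and so is acyclic. The projection is proper by Lemma 4.1(b). Since $\Gamma_\mu$ is homeomorphic to $\mathbb R^n$, Theorem 2.1(b) gives $H_c^*(Z)\cong H_c^*(\mathbb R^n)$. Thus the one-point compactification $Z^+$, which embeds in a sphere, has the cohomology of the $n$-sphere.

*Step 2: an involution.* For $w\in\operatorname{int}(\mathcal K)$, define the linear involution

$$J_w(x,y):=\big(\mathcal Q(w)^{-1}y,\ \mathcal Q(w)x\big).$$

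It preserves $\Gamma$, because $\mathcal Q(w)$ is a symmetric automorphism of $\mathcal K$. It preserves $\Gamma_\mu$ by (6).

If $(\zeta,\gamma,\delta)\in Z$, then both components of $\gamma+\delta$ lie in $\operatorname{int}(\mathcal K)$. Hence $w:=w(\gamma+\delta)$ is defined by (7), and $J_w$ fixes $\gamma+\delta$. It follows that

$$\iota(\zeta,\gamma,\delta):=(\zeta,\ J_w\gamma,\ J_w\delta)$$

maps $Z$ continuously into itself. It leaves the sum $\gamma+\delta$, and therefore $w$, unchanged. So $\iota$ is an involution, and it extends to $Z^+$ by fixing $\infty$.

*Step 3: the fixed set.* Suppose that $\gamma=(x,y)\in\Gamma$ is fixed by $J_w$. Then $y=\mathcal Q(w)x$, so $\langle x,\mathcal Q(w)x\rangle=0$ and $\gamma=0$. Conversely, if $\gamma=0$, then $J_w$ fixes $\delta=\gamma+\delta$. The fixed set of $\iota$ in $Z$ is therefore

$$\{(\zeta,0,\Lambda(\zeta)+\pi):\zeta\in S_\mu(\pi)\}.$$

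This set is compact by Lemma 4.1(b). Hence the fixed set in $Z^+$ is the disjoint union of a copy of $S_\mu(\pi)$ and an isolated point. By Theorem 2.1(c), its total cohomology has dimension two. The total cohomology of $S_\mu(\pi)$ thus has dimension one, which means that $S_\mu(\pi)$ is acyclic.

Finally, if $G$ and $F$ are analytic, then $S_\mu(\pi)$ is the zero set of an analytic map, since $R(\cdot,\mu)$ is analytic. Theorem 2.1(d) shows that it is a point. □

## 5. Optimality of $\Psi_\tau$

We now prove the main results. The parameter $\tau\in(0,4)$ is arbitrary throughout.

**Theorem 5.1.** *For continuous $G$ and $F$, the following statements are equivalent.*

(a) *For every shift, problem (1) has some acyclic reformulation.*

(b) *Condition 4.1 holds.*

(c) *For every shift $\pi$, the function $g_\pi$ is an acyclic reformulation.*

*When they hold, no $g_\pi$ has a spurious strict local minimizer. If, in addition, $G$ and $F$ are real analytic, then $\zeta\mapsto\Phi_\tau(\Lambda(\zeta)+\pi)$ is a homeomorphism of $\mathbb V\setminus S(\pi)$ onto $\mathbb V\setminus\{0\}$, and no $g_\pi$ has a spurious local minimizer.*

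**Proof.** Clearly (c) implies (a). If $f$ is an acyclic reformulation, then $S(\pi)=\bigcap_{c>0}\{f\le c\}$ is compact and acyclic by Theorem 2.1(a). So (a) implies (b).

Assume (b), and put $H(\zeta):=h(\Lambda(\zeta)+\pi)$. This map is proper by (12) and Lemma 4.1(a). By (11), its fibers are

$$H^{-1}(k)=S_{\nu\|k\|}\big(\pi+\tfrac12(k,k)\big). \tag{16}$$

They are acyclic, by Proposition 4.1 for $k\ne0$ and by assumption for $k=0$. The level sets of $g_\pi$ are the preimages under $H$ of closed balls. Theorem 2.1(b) shows that they are acyclic, which proves (c).

A spurious strict local minimizer with value $c$ would be an isolated point of $\{g_\pi\le c\}$. This is impossible, because that set is connected and also contains $S(\pi)$.

For analytic data, the fibers (16) with $k\ne0$ are points. Thus $H:\mathbb V\setminus S(\pi)\to\mathbb V\setminus\{0\}$ is a proper continuous bijection, hence a homeomorphism. For $\zeta\notin S(\pi)$, the path $t\mapsto H^{-1}(tH(\zeta))$, $0<t\le1$, ends at $\zeta$, and $g_\pi$ equals $t^2g_\pi(\zeta)$ along it. So $\zeta$ is not a local minimizer. □

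To treat stationary points, we use the usual $R_0$-property.

**Definition 5.1.** A pair $(A,B)$ of linear operators on $\mathbb V$ has the *$R_0$-property* if $(Ad,Bd)\in\Gamma$ implies $d=0$.

By homogeneity, this means that $\|\phi_{\rm NR}(Ad,Bd)\|\ge c\|d\|$ for some $c>0$ and all $d$.

**Theorem 5.2.** *Let $G$ and $F$ be affine, with linear parts $A$ and $B$. The following statements are equivalent.*

(a) *For every shift, problem (1) has some $C^1$ reformulation without spurious stationary points.*

(b) *Condition 4.1 holds.*

(c) *The pair $(A,B)$ has the $R_0$-property, and $B+\mathcal Q(w)A$ is nonsingular for all $w\in\operatorname{int}(\mathcal K)$.*

(d) *For every shift $\pi$, the function $g_\pi$ has compact level sets and no spurious stationary point.*

**Proof.** Constants can be absorbed in the shift, so we take $G=A$ and $F=B$. Statement (c) implies (d) by (12) and Theorem 3.1. Statement (d) implies (a) trivially, and (a) implies (b) by Lemma 2.2 and Theorem 5.1.

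Assume (b). The set $S(0)$ is a compact cone, which gives the $R_0$-property. Suppose that $Bd+\mathcal Q(w)Ad=0$. Put $T:=\mathcal Q(w^{1/2})$ and $v:=TAd$, so that $Bd=-Tv$. The elements

$$x_\pm:=\big(\tfrac14v^2+e\big)^{1/2}\pm\tfrac12v$$

lie in $\operatorname{int}(\mathcal K)$, are inverse to each other, and satisfy $x_+-x_-=v$. By (6), the pairs $\delta_\pm:=(T^{-1}x_\pm,\,Tx_\mp)$ belong to $\Gamma_2$. Moreover,

$$\delta_+-\delta_-=(T^{-1}v,\,-Tv)=(Ad,Bd).$$

Hence both $0$ and $d$ lie in $S_2(\delta_-)$. This set is a single point by Proposition 4.1, so $d=0$. This proves (c). □

Under these conditions, $g_\pi$ has compact level sets and a gradient with some Lipschitz constant $L$. The gradient method with step size $1/L$ then generates a bounded sequence from any starting point, and all its cluster points solve (1). This applies to every linear SCCP with the globally uniquely solvable property, monotone or not.

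The result extends to nonlinear data by linearization.

**Theorem 5.3.** *Let $G$ and $F$ be $C^1$ and satisfy Condition 4.1. If $(G'(\bar\zeta),F'(\bar\zeta))$ has the $R_0$-property, then $\bar\zeta$ is not a spurious stationary point of any $g_\pi$.*

*In particular, suppose that all linearizations of $(G,F)$ have the $R_0$-property. If every shifted problem has some $C^1$ reformulation without spurious stationary points, then $g_\pi$ is such a reformulation for every $\pi$.*

**Proof.** Let $\Lambda_0(d):=(G'(\bar\zeta)d,F'(\bar\zeta)d)$. By Theorems 5.2 and 3.1, it suffices for the first assertion to show that $\Lambda_0$ satisfies Condition 4.1. For $t>0$, put

$$\Lambda_t(d):=t^{-1}\big(\Lambda(\bar\zeta+td)-\Lambda(\bar\zeta)\big).$$

Since $\Gamma$ is a cone, each $\Lambda_t$ with $t>0$ satisfies Condition 4.1.

Fix $\pi$, and let $m_t:=\|\phi_{\rm NR}(\Lambda_t(\cdot)+\pi)\|$ for $t\ge0$. For $t>0$, the level sets of $m_t$ are acyclic by Lemma 4.1(a). The function $m_0$ has compact level sets by the $R_0$-property, and $m_t\to m_0$ uniformly on bounded sets. We claim that, for $c>\inf m_0$, $\epsilon>0$ and all small $t>0$,

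$$\{m_0\le c\}\subset\{m_t\le c+\epsilon\}\subset\{m_0\le c+2\epsilon\}. \tag{17}$$

Indeed, take $t$ so small that $|m_t-m_0|<\epsilon$ on the last set. The first inclusion is then clear. The middle set is connected, contains the nonempty first set, and misses $\{m_0=c+2\epsilon\}$. This gives the second inclusion.

By (17), the zeros of $m_t$ remain bounded as $t\to0$, and any cluster point is a zero of $m_0$. So we may take $c=\epsilon$ in (17). The inclusion $\{m_0\le\epsilon\}\subset\{m_0\le3\epsilon\}$ then factors through an acyclic set, and induces zero on reduced cohomology. By Theorem 2.1(a), the set $\{m_0=0\}$ is acyclic, as required.

The second assertion follows from the first, Lemma 2.2 and Theorem 5.1. □

**Remark 5.1.** The $R_0$ assumption in Theorem 5.3 cannot simply be dropped, whichever smooth merit function is used. For $\mathcal K=\mathbb R_+$ and $G(\zeta)=F(\zeta)=\zeta^3$, every shifted problem has a unique solution. Yet $0$ is a stationary point of $\psi(G+p,F+q)$ for every differentiable $\psi$ and every shift.

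**Remark 5.2.** By Lemma 4.1, the squared natural residual also has property (c) of Theorem 5.1. However, it is nonsmooth, and it has spurious local minimizers even for monotone affine problems with the $R_0$-property. An example is $\zeta=(5,5)$ for $\mathcal K=\mathbb R^2_+$, $G=\mathcal I$ and $F(\zeta)=(\zeta_1+\zeta_2-9,\ \zeta_1+\zeta_2-11)$.

## 6. Spurious stationary points of $\psi_\tau$

In this section, we show that the original class (2) is not optimal. We first find a value of $\nabla\psi_\tau$ that (13) excludes for $\Psi_\tau$.

**Lemma 6.1.** *Let $\mathcal K$ be nonpolyhedral and $\tau\in(0,4)$. There is a point $(\bar x,\bar y)\notin\Gamma$, near which $\psi_\tau$ is analytic, such that*

$$a:=\nabla_x\psi_\tau(\bar x,\bar y)\in\operatorname{int}(\mathcal K),\qquad b:=\nabla_y\psi_\tau(\bar x,\bar y)\notin\mathcal K.$$

**Proof.** Write $\sigma=x+y$, $u=x-y$ and $z=(\theta\sigma^2+(1-\theta)u^2)^{1/2}$, so that $\phi_\tau=z-\sigma$. Where $z\in\operatorname{int}(\mathcal K)$, the function $\psi_\tau$ is analytic, and the gradient formula [17, (26)] reads

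$$\nabla_x\psi_\tau=\big(z-\theta\sigma-(1-\theta)u\big)\circ\gamma,\qquad \nabla_y\psi_\tau=\big(z-\theta\sigma+(1-\theta)u\big)\circ\gamma, \tag{18}$$

where $\gamma:=\mathcal L(z)^{-1}(\sigma-z)$.

Since $\mathcal K$ is nonpolyhedral, there is a Jordan frame with $\mathbb V_{12}\ne\{0\}$. Choose $v\in\mathbb V_{12}$ with $v^2=c_1+c_2$ [8, Proposition IV.1.4]. Together with the frame, $v$ spans a subalgebra that contains $e$ and is isomorphic to $\mathbb S^2\oplus\mathbb R^{r-2}$, where $\mathbb S^2$ denotes the symmetric $2\times2$ matrices. Formula (18) can be evaluated inside this subalgebra.

In each coordinate of $\mathbb R^{r-2}$, take $x_i=y_i=1$. Both partial derivatives there equal $(2-\sqrt\tau)^2/2>0$. In $\mathbb S^2$, take

$$\sigma=\begin{pmatrix}\sigma_1&0\\0&\sigma_2\end{pmatrix},\qquad u=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad 1\le\sigma_1\le\sigma_2=2.$$

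Since $u^2$ is the identity matrix, $z$ and $\gamma$ are diagonal, with entries $z_i=(\theta\sigma_i^2+1-\theta)^{1/2}$ and $\gamma_i=\sigma_i/z_i-1$. Put $\kappa_i:=(z_i-\theta\sigma_i)/(1-\theta)$. At $\sigma_i=1$ we have $\gamma_i=0$ and $\kappa_i=1$. For $\sigma_i>1$ we have $\gamma_i>0$ and $d\kappa_i/d\sigma_i=\theta\gamma_i/(1-\theta)>0$.

After division by $1-\theta$, the two matrices in (18) have determinants $d_+$ and $d_-$, respectively, where

$$d_\pm=\gamma_1\gamma_2\Big(\kappa_1\pm\frac1{\sqrt2}\Big)\Big(\kappa_2\mp\frac1{\sqrt2}\Big)-\frac{(\gamma_1+\gamma_2)^2}{8}.$$

At $\sigma_1=1$ we have $d_+<0$, and at $\sigma_1=2$ we have $d_+=\gamma_2^2(\kappa_2^2-1)>0$. In between,

$$d_+-d_-=\sqrt2\,\gamma_1\gamma_2(\kappa_2-\kappa_1)>0.$$

Hence $d_+>0>d_-$ slightly to the right of the largest zero of $d_+$ in $(1,2)$. There the first matrix has a positive diagonal and is positive definite, while the second is indefinite. The point is outside $\Gamma$ because the gradient does not vanish. □

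Next we construct a well-posed problem adapted to this gradient. Let $\Delta$ be the closure of $\Gamma-\Gamma$. It is a closed cone with $\Delta=-\Delta$, and every $(d,m)\in\Delta$ satisfies

$$\langle d,m\rangle\le0,\qquad\text{and}\qquad m\in\operatorname{int}(\mathcal K)\ \Longrightarrow\ d\in-\mathcal K. \tag{19}$$

To see this, let $(d,m)=(x-x',y-y')$ with $(x,y),(x',y')\in\Gamma$. Then $\langle d,m\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0$. If $m\in\operatorname{int}(\mathcal K)$, then $y\in\operatorname{int}(\mathcal K)$, so $x=0$ and $d=-x'$. Both properties pass to the closure.

**Lemma 6.2.** *Let $a\in\operatorname{int}(\mathcal K)$ and $b\notin\mathcal K$. There are a linear operator $M$ and a constant $c>0$ such that $M^*b=-a$ and*

$$\|m-Md\|\ge c\,\|(d,m)\|\qquad\forall(d,m)\in\Delta. \tag{20}$$

**Proof.** Since $b\notin\mathcal K$, there is $v_2\in\operatorname{int}(\mathcal K)$ with $\langle v_2,b\rangle<0$. Scale it down so that $a':=a+\langle v_2,b\rangle v_2\in\operatorname{int}(\mathcal K)$. For $\beta>0$, put $v_1:=a'/\beta$, and define $\alpha$ by

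$$\langle v_1,b\rangle+\alpha\langle v_2,b\rangle=-\beta.$$

Fix $\beta$ so large that $\alpha>0$. Let $P$ be the orthogonal projection onto $b^\perp$. Choose $\eta>0$ so small that the closed ball of radius $\alpha\sqrt\eta/2$ about $v_1$ lies in $\operatorname{int}(\mathcal K)$, and set

$$M:=v_1\otimes v_1+\alpha\,v_2\otimes v_1+v_2\otimes v_2+\eta P.$$

Then $M^*b=-\beta v_1+\langle v_2,b\rangle v_2=-a$.

By compactness of the unit sphere, (20) follows once we show that $(d,Md)\notin\Delta$ for $d\ne0$. Suppose otherwise, and put $t_i:=\langle v_i,d\rangle$. By (19),

$$t_1^2+\alpha t_1t_2+t_2^2+\eta\|Pd\|^2\le0. \tag{21}$$

If $t_1=0$, then $t_2=0$ and $Pd=0$, which forces $d=0$ because $\langle v_2,b\rangle\neq0$. After changing the sign of $d$, we may thus assume that $t_1>0$.

From (21) we get $t_2(\alpha t_1+t_2)<0$, so $\alpha t_1+t_2>0$. We also get $\eta\|Pd\|^2\le\alpha^2t_1^2/4$, that is, $\|\eta Pd\|\le t_1\alpha\sqrt\eta/2$. Therefore

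$$Md=(t_1v_1+\eta Pd)+(\alpha t_1+t_2)v_2\in\operatorname{int}(\mathcal K).$$

By (19), $d\in-\mathcal K$. This contradicts $t_1>0$. □

**Theorem 6.1.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone, let $\tau\in(0,4)$, and let $G=\mathcal I$. There exist*

(a) *an affine $F$ for which $\psi_\tau(\zeta,F(\zeta))$ has a spurious stationary point;*

(b) *a real analytic $F$ for which $\psi_\tau(\zeta,F(\zeta))$ has a spurious strict local minimizer.*

*In both cases, $F$ can be chosen so that (1) has a unique solution for every shift, and this solution is Lipschitz continuous in the shift.*

**Proof.** Take $\bar x,\bar y,a,b$ from Lemma 6.1, and $M,c$ from Lemma 6.2. For $0\le\epsilon\le c/(2\|b\|)$ and $\delta>0$, define

$$F(\zeta):=\bar y+M(\zeta-\bar x)+\epsilon\Big(\sqrt{\delta^2+\|\zeta-\bar x\|^2}-\delta\Big)b.$$

The last term is Lipschitz continuous with constant $c/2$.

Let $\zeta,\zeta'$ solve (1) for the shifts $(p,q),(p',q')$, and let $(d,m)\in\Delta$ be the difference of the two complementary pairs. Then $\zeta-\zeta'=d-(p-p')$, and (20) gives

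$$\tfrac c2\|(d,m)\|\le\|q-q'\|+\big(\|M\|+\tfrac c2\big)\|p-p'\|. \tag{22}$$

This proves uniqueness and Lipschitz dependence.

For existence, fix $p$. By (22), the continuous map $(x,y)\mapsto y-F(x-p)$ from $\Gamma$ to $\mathbb V$ is injective and has closed range. Since $\Gamma$ is homeomorphic to $\mathbb V$, its range is open by invariance of domain. So the map is onto, and (1) is solvable for every $q$.

Now let $f_\epsilon(\zeta):=\psi_\tau(\zeta,F(\zeta))$. We have $F(\bar x)=\bar y$ and $F'(\bar x)=M$. Hence $\bar x$ is not a solution for the zero shift, and

$$\nabla f_\epsilon(\bar x)=a+M^*b=0,\qquad \nabla^2f_\epsilon(\bar x)=\nabla^2f_0(\bar x)+\frac{\epsilon\|b\|^2}{\delta}\,\mathcal I.$$

The choice $\epsilon=0$ gives (a). For fixed $\epsilon>0$ and small $\delta$, the Hessian is positive definite, which gives (b). □

Both examples satisfy Condition 4.1. By Theorems 5.2 and 5.1, the function $\Psi_\tau$ has no spurious stationary point in the first and no spurious local minimizer in the second.

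## 7. Conclusions and final remarks

We have shown that one smooth merit function gives an acyclic reformulation of all shifts of an SCCP whenever acyclic reformulations of them exist at all. In that case it has no spurious local minimizer for analytic data, and no spurious stationary point for affine data or for $C^1$ data with $R_0$ linearizations. For $C^1$ data, condition (5) describes exactly when it has no spurious stationary point under any shift, and it is the counterpart on symmetric cones of the $P_0$-property.

For the original functions $\psi_\tau$, our answer to the question of [17] is a negative one. On nonpolyhedral cones, even unique and Lipschitz continuous solvability of all shifts does not exclude spurious stationary points. We have not determined the exact class of problems for which $\psi_\tau$ has none.

Two further questions remain. The function $\Psi_\tau$ couples all eigenvalues through $\|h\|$, and we do not know whether an optimal merit function can be additive over direct sums, as $\psi_\tau$ is. Also, the involution in Proposition 4.1 relies on the scaling point (7), and we do not know whether Theorem 5.2 has an analogue for nonsymmetric cones.
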